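# Bayesian Nonparametrics From Two Moments: No Likelihood Suffices, but an Incompatible Gibbs Sampler Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-likelihood promises Bayesian regression from assumptions on the mean and variance alone. With a true likelihood, a tempered posterior contracts, for every prior, at the rate $\epsilon_N$ set by the prior mass near the truth. We prove that no substitute for the likelihood has this property in the mean-variance model. The result covers every function of the mean vector and the data that does not depend on the prior. For $\epsilon_N=N^{-\kappa}$ with $\kappa\le 1/4$, the best rate that can be guaranteed is $\epsilon_N^{2/3}$, up to subpolynomial factors. No finite number of additional moments restores $\epsilon_N$. We then remove the obstruction by modifying the Gibbs sampler of Linero (2024), clipping each observation's log quasi-likelihood ratio against the current state of the chain. For bounded mean functions, $1+\log_2N$ sweeps attain the rate $\epsilon_N$ for every prior. This requires only bounded variances, and it holds for any update of the dispersion and variance function. Under slightly stronger moment assumptions we prove a semiparametric Bernstein–von Mises theorem, with credible intervals that can be calibrated even when the variance function is wrong.

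## 1 Introduction

We study nonparametric Bayesian regression for an analyst who will describe the first two moments of the outcome and nothing else. The usual approach replaces the likelihood in Bayes' rule by a surrogate. Examples are Wedderburn's (1974) quasi-likelihood, an exponentiated loss (Bissiri et al., 2016), and an exponentially tilted empirical likelihood (Schennach, 2005). Linero (2024) combined quasi-likelihood with Bayesian additive regression trees (BART), aiming to reduce the modeling assumptions to a mean-variance relation. The theory in that paper is parametric, and it closes by asking for nonparametric methods that survive misspecification of the variance function.

There is a natural benchmark for such methods. Suppose that the prior $\Pi$ on the mean function satisfies

$$
\Pi(\|\mu-\mu_0\|_N\le\epsilon_N)\ge e^{-N\epsilon_N^2}. \tag{1}
$$

If the errors are normal and the likelihood is raised to a fixed power in $(0,1)$, then (1) alone implies contraction at rate $\epsilon_N$ (Zhang, 2006; Bhattacharya et al., 2019). One likelihood therefore serves trees, Gaussian processes and sparse priors alike. We ask whether this remains possible with two moments. Our contributions are as follows.

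1. **No surrogate likelihood meets the benchmark.** This holds even with known, constant variance, with any fixed number of bounded moments, and with any choice of learning rate. For rates no faster than $N^{-1/4}$ we find the exact exponent that is lost (Theorem 1).

2. **An incompatible Gibbs sampler does meet it.** Each sweep targets a quasi-posterior with one factor per observation. The guarantee holds for every prior and every dispersion update, whether or not the variance function is correct (Theorem 2).

3. **The sampler gives calibrated inference.** We prove a Bernstein–von Mises theorem, with an explicit error bound, for linear functionals under nonparametric priors and estimated dispersion (Theorem 3).

In Linero (2024), the incompatibility of the Gibbs updates is a technical difficulty. Theorem 1 shows that some departure from Bayes' rule is necessary.

### 1.1 Notation and Literature Review

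The covariates $X_1,\dots,X_N$ are fixed, and the outcomes $Y_1,\dots,Y_N$ are independent with means $\mu_{0i}$. The model sets $\mu_i=G\{r(X_i)\}$, where $G$ is an inverse link and $r\sim\Pi$. We write $\|\mu\|_N^2=N^{-1}\sum_i\mu_i^2$. The working variance is $\phi V_\eta(\mu_i)$, and $\vartheta=(\phi,\eta)$. For two regression functions $r$ and $r'$, the log quasi-likelihood ratio of observation $i$ is

$$
w_i(r,r')=\int_{\mu_i'}^{\mu_i}\frac{Y_i-t}{\phi V_\eta(t)}\,dt .
$$

The symbol $\mathbb E$ averages over the data, and $\mathbb E_c$ averages over the Markov chain given the data.

Parametric quasi-posteriors are well understood (Agnoletto et al., 2025; Linero, 2024; Hadj-Amar and Jewson, 2026). General contraction results for misspecified and loss-based posteriors obtain the full rate under exponential moment conditions (Kleijn and van der Vaart, 2006; Grünwald and Mehta, 2020; Syring and Martin, 2023). The last two papers also give slower rates under polynomial moments. Han and Wellner (2019) show that heavy tails slow down least squares in particular. We know of no earlier lower bound that applies to every surrogate likelihood.

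### 1.2 Truncated Comparisons

The closest positive result is due to Audibert and Catoni (2010), and we take from them the idea of truncating *differences* of losses. Their randomized estimator attains fast rates under a variance condition, for a fixed loss. However, evaluating its density at a single point requires an integral over the prior, and the authors describe it as computationally out of reach even in low dimension. The robust posteriors of Baraud and Birgé (2020) and Baraud (2024) also contain an inner supremum or integral. Khribch and Alquier (2026) develop variational approximations for a posterior of this kind.

It was therefore known that fast rates can be attained by criteria that depend on the prior. Theorem 1 shows that such dependence cannot be avoided. Theorem 2 replaces the inner integral by a single previous draw and allows the loss to be re-estimated at every sweep.

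### 1.3 Outline

Section 2 defines working likelihoods and our sampler. Section 3 describes the dispersion updates and a calibration step. Section 4 states the results, Section 5 applies them to two priors, and Section 6 discusses their limits. Assumptions and proofs are in the appendices.

## 2 Working Likelihoods and the Anchored Sampler

A *working likelihood* is any measurable function $\mathcal L_N(\mu;Y)\ge0$ of the mean vector and the data. It may depend on $N$, the covariates and the target rate, but not on the prior for $\mu$. For $t>0$ it defines

$$
\Pi_t(d\mu\mid Y)\propto\mathcal L_N(\mu;Y)^t\,\Pi(d\mu), \tag{2}
$$

with the convention $0/0=0$. We do not require $\mathcal L_N$ to factor over observations. The definition includes quasi-likelihoods, Huber losses, median-of-means criteria and empirical likelihoods. It also includes the marginal likelihood obtained from any independent prior on the error distributions.

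Our alternative uses the bounded function $\psi(x)=\tanh(6x)/6$ and a learning rate $\alpha\in(0,1]$. Given an *anchor* $r'$, define

$$
T_\vartheta(r,r')=\sum_{i=1}^N\psi\{\alpha w_i(r,r')\},
\qquad
\widetilde\Pi(dr\mid r',\vartheta)\propto e^{T_\vartheta(r,r')}\,\Pi(dr).
$$

The *anchored sampler* starts from any $r^{(0)}$, possibly chosen using the data, and repeats two steps.

- **Step i.** Update $\vartheta$ by any rule that uses the data and the past of the chain.
- **Step ii.** Sample $r^{(k+1)}\sim\widetilde\Pi(dr\mid r^{(k)},\vartheta)$.

If $\psi$ is replaced by the identity and $\alpha=1$, the anchor cancels and we recover the two-step sampler of Linero (2024). With a bounded $\psi$, the truncation adapts to the comparison being made. A residual is clipped only when it exceeds a multiple of $1/|\mu_i-\mu_i'|$. Nearby functions are thus compared almost without bias, while no observation can pay for a large local change.

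Each factor of the target in Step ii depends on $r$ only through one value $r(X_i)$. This is the form used by generalized Bayesian backfitting (Linero, 2022).

## 3 Inference for the Dispersion Parameter and for Functionals

For contraction, the rule in Step i is immaterial. For interval estimation we must specify it, and we must undo the effect of $\alpha$. In this section $V_\eta=V$ is fixed.

Suppose that the prior can be written as $r=f+\beta h$, where $h$ is a known function and $\beta\sim\operatorname{Normal}(0,\sigma_N^2)$ is independent of $f$. A Gaussian process has this form for every nonzero $h$ in its reproducing kernel Hilbert space. Any other prior can be given such a term, as in Ray and van der Vaart (2020). Let $\mu_{0i}=G\{r_0(X_i)\}$, and put

$$
b(z)=\frac{G'(z)}{V\{G(z)\}},\qquad a_i(r)=h(X_i)\,b\{r(X_i)\},\qquad a_i=a_i(r_0).
$$

The functional of interest and its natural estimator are

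$$
\chi(\mu)=\frac1N\sum_ia_i\mu_i,\qquad\widehat\chi=\frac1N\sum_ia_iY_i .
$$

If the link is canonical on the range of $r_0$, then $a_i=h(X_i)$. In that case $\chi$ can be, for example, a subgroup mean or a contrast between groups. The working and true variances of $\sqrt N\widehat\chi$ are $\phi H_N$ and $s_N^2$, where

$$
H_N=\frac1N\sum_ia_i^2V(\mu_{0i}),\qquad s_N^2=\frac1N\sum_ia_i^2\operatorname{Var}(Y_i).
$$

**Sharpening.** We add one scalar update to each sweep.

- **Step iii.** Let $p_1(\beta)$ be the conditional density of $\beta$ given $f$ under the target of Step ii. Redraw $\beta$ from the density $p_2\propto p_1^{1/\alpha}$.

**The PLP and BBQ updates.** Let $Z_i^2=(Y_i-\mu_i)^2/V(\mu_i)$ at the current state. The pseudo-likelihood posterior (PLP) update of Linero (2024) draws $\phi^{-1}$ from a gamma distribution with shape $c_1+N/2$ and rate $c_2+\sum_iZ_i^2/2$. The Bayesian bootstrap (BBQ) update of that paper averages the $Z_i^2$ with $\operatorname{Dirichlet}(1,\dots,1)$ weights. We truncate the first update, and project the second, to a fixed interval $[\phi_-,\phi_+]$.

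**The sandwich update.** If $V$ may be wrong, we instead project the following ratio onto $[\phi_-,\phi_+]$:

$$
\frac{\sum_ia_i(r)^2(Y_i-\mu_i)^2}{\sum_ia_i(r)^2V(\mu_i)} .
$$

## 4 Theoretical Properties

We begin with the impossibility result, in the simplest mean-variance model. Take the $X_i$ to be distinct, so that a prior is simply a distribution on mean vectors. For $p\ge2$, let $\mathcal M_p$ be the set of laws under which the $Y_i$ are independent and

$$
\mu_{0i}\in[0,1],\qquad\operatorname{Var}(Y_i)=1,\qquad\mathbb E|Y_i|^p\le4^p .
$$

As usual in quasi-likelihood, the error distribution may vary with $X_i$.

**Theorem 1.** *Let $p\ge2$ and $\epsilon_N=N^{-\kappa}$ with $0<\kappa<1/2$.*

*(a) Let $\gamma<\min(\kappa,\tfrac12-\kappa)/(2p-1)$. For every sequence of working likelihoods there are laws in $\mathcal M_p$, and priors on $[0,1]^N$ with $\Pi(\{\mu_0\})=e^{-N\epsilon_N^2}$, such that*

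$$
\sup_{t>0}\ \Pi_t\big(\|\mu-\mu_0\|_N\le N^{\gamma}\epsilon_N\mid Y\big)\to0\qquad\text{in probability.}
$$

*(b) There is a working likelihood such that, for every law in $\mathcal M_p$ and every prior on $[0,1]^N$ satisfying (1),*

$$
\mathbb E\int\|\mu-\mu_0\|_N^2\,\Pi_1(d\mu\mid Y)\le C_p\,\epsilon_N^{4(p-1)/(2p-1)} .
$$

For $\kappa\le1/4$ the two exponents agree. The best rate available through Bayes' rule is then $\epsilon_N^{(2p-2)/(2p-1)}$, up to subpolynomial factors. With two moments this is $\epsilon_N^{2/3}$.

The proof of (a) constructs a random truth $U$ and a rival $W$ that differ in every coordinate, yet have almost the same joint law with the data. By concentration of measure, any criterion must rank some sparse modification of $W$ at least as high as $U$. There are few such modifications, so the prior can favor all of them.

*Remark 1.* The supremum over $t$ covers learning rates chosen using both the data and the prior. It also covers the stationary laws of the PLP and BBQ samplers with a fixed variance function, since these are mixtures of the distributions (2) over $t=1/\phi$.

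The anchored sampler is not of the form (2), and it escapes the lower bound. Condition M below requires bounded true variances and a compact range for the means. Condition S allows Step ii to be inexact, with Kullback–Leibler error of order $N\epsilon_N^2$.

**Theorem 2.** *Suppose that Conditions M and S of Appendix A hold, and that $\alpha\le\alpha_0$, with $\alpha_0$ given in (3). Let $\Pi$ be any prior satisfying (1), where $N\ge2$ and $\log N\le N\epsilon_N^2\le N$. Then, for every initialization, every rule in Step i, and every $k\ge1+\log_2N$,*

$$
\mathbb E\,\mathbb E_c\|\mu^{(k)}-\mu_0\|_N^2\le\frac C\alpha\,\epsilon_N^2 .
$$

*The constant $C$ depends only on the constants in the two conditions. If Step ii is exact and Step i is a fixed Markov kernel from $r^{(k)}$ to $\vartheta$, the chain has a unique stationary distribution, which satisfies the same bound.*

*Remark 2.* No sieve or entropy condition is needed, and the true variance need not have the form $\phi V_\eta(\mu)$. The choice $\alpha=1/\log N$ requires no knowledge of $\alpha_0$ for large $N$, at the cost of a factor $\log N$ in the bound.

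*Remark 3.* No procedure can dispense with the bound on the means. Take the uniform prior on $0$ and the $N$ coordinate vectors multiplied by $\sqrt N$, so that (1) holds with $\epsilon_N^2=\log(N+1)/N$. Let the errors be $\sqrt N(B_i-1/N)$ with $B_i\sim\operatorname{Bernoulli}(1/N)$. Mean zero with one outlier gives the same data as a nonzero mean with no outlier. Both events have probability bounded away from zero, and so does the worst-case risk.

We now turn to uncertainty quantification. Let $W_1$ denote the Wasserstein distance.

**Theorem 3.** *Suppose that Conditions M and B hold, that $\alpha\le\alpha_0$ is fixed, and that $\Pi$ and $\epsilon_N$ are as in Theorem 2. Run Steps i–iii exactly for $k\ge2+\log_2N$ sweeps. Let $\Lambda_N$ be the law, given the data, of $\sqrt N\{\chi(\mu^{(k)})-\widehat\chi\}$, and let $\phi$ be the dispersion used in the last sweep. Then, for any deterministic $\phi_N^*\in[\phi_-,\phi_+]$,*

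$$
\mathbb E\,W_1\{\Lambda_N,\operatorname{Normal}(0,\phi_N^*H_N)\}
\le C\Big(\sqrt N\,\epsilon_N^{2-2/p}+\frac{\epsilon_N}{\sigma_N}+\mathbb E\,\mathbb E_c|\phi-\phi_N^*|\Big).
$$

*Suppose also that $\epsilon_N=o(N^{-p/(4p-4)})$ and $\epsilon_N=o(\sigma_N)$, and that one of the following holds.*

*(a) $\operatorname{Var}(Y_i)=\phi_0V(\mu_{0i})$ with $\phi_0\in(\phi_-,\phi_+)$, and Step i is the PLP or BBQ update.*

*(b) $s_N^2/H_N\in[\phi_-,\phi_+]$, and Step i is the sandwich update.*

*Then $W_1\{\Lambda_N,\operatorname{Normal}(0,s_N^2)\}\to0$ in probability, and equal-tailed credible intervals for $\chi(\mu_0)$ have asymptotically nominal coverage.*

*Remark 4.* Here $p>2$ is the number of bounded moments in Condition B. As $p\to\infty$, the rate requirement approaches the $N^{-1/4}$ threshold familiar from likelihood-based semiparametric theory (see Castillo and Rousseau, 2015). Our proof uses Stein's method, which Rosa (2026) has applied to semiparametric Bernstein–von Mises theorems. The method suits an incompatible sampler because it needs only one conditional distribution.

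## 5 Illustrations

### 5.1 Bayesian Additive Regression Trees

Consider the prior of Chipman et al. (2010) on $[0,1]^P$, with a fixed number of trees. A splittable node of depth $j$ splits with probability $c_3(1+j)^{-c_4}$, where $0<c_3<1$ and $c_4\ge0$. The splitting variable and cutpoint are uniform among those available. Leaf values have a fixed, positive, continuous density, such as a normal or log-gamma density.

**Corollary 1.** *Suppose that Conditions M and S hold, that $\alpha\le\alpha_0$ is fixed, and that $G$ is Lipschitz. Let $r_0$ be Hölder of order $s\le1$ and depend on $d$ coordinates. Then the anchored sampler with this prior contracts at rate $(\log N/N)^{s/(2s+d)}$.*

This is the minimax rate for normal errors, up to the logarithm. It is attained with two moments and without knowledge of $s$ or $d$. With the link flattened outside a compact range, the result covers the quasi-Poisson, quasi-binomial, quasi-gamma and quasi-power models, including an estimated power.

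### 5.2 Gaussian Processes

Let $r$ be a Matérn process of smoothness $s$ on $[0,1]^P$, and let $r_0$ have Hölder and Sobolev smoothness $s$. For Lipschitz $G$, condition (1) holds with $\epsilon_N\asymp N^{-s/(2s+P)}$ (van der Vaart and van Zanten, 2011). Theorem 2 gives this rate. The rate requirements of Theorem 3 hold for each fixed nonzero $h$ in the reproducing kernel Hilbert space when $s>pP/(2p-4)$. Thus any number of moments above two suffices for a sufficiently smooth regression function.

## 6 Discussion

Two moments carry enough information for nonparametric Bayesian regression at the usual rates. That information cannot be summarized by a likelihood that works with every prior. It can be used through pairwise comparisons with the current state of a Gibbs sampler.

The results have limits. Theorem 1 is a worst case over priors, so a particular prior may still work well with a particular surrogate. Its exact exponent for $\kappa>1/4$ remains open. Theorem 2 counts sweeps and does not bound the cost of a sweep. In particular, we have not shown that a single pass of backfitting satisfies Condition S. The constant $\alpha_0$ is conservative, and we report no numerical experiments. Finally, Theorem 3 calibrates a functional chosen in advance and needs more than two moments.

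## Appendix A: Assumptions

The constants below do not depend on $N$. The state $r$ takes values in a standard Borel space and includes any latent parameters of the prior, such as the pair $(f,\beta)$.

**Condition M.** The range of $G$ and all the $\mu_{0i}$ lie in a compact interval $\mathbb M$ of length $D$, and $\operatorname{Var}(Y_i)\le\bar\sigma^2$. Step i returns $\vartheta$ in a compact set $\Theta\subset\mathbb R^q$. On $\Theta\times\mathbb M$, the function $1/\{\phi V_\eta(t)\}$ takes values in $[\lambda_-,\lambda_+]\subset(0,\infty)$ and is Lipschitz in $\vartheta$, uniformly in $t$.

Under this condition we set

$$
B=\lambda_+^2(\bar\sigma^2+D^2),\qquad\alpha_0=\min\Big(1,\frac{\lambda_-}{144B}\Big). \tag{3}
$$

**Condition S.** Given the data, the past of the chain and $\vartheta$, the state $r^{(k+1)}$ has a law $q_{k+1}$ satisfying

$$
\operatorname{KL}\{q_{k+1}\,\|\,\widetilde\Pi(\cdot\mid r^{(k)},\vartheta)\}\le\zeta .
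$$

Here $\zeta$ depends only on the data, and $\mathbb E\zeta\le C_0N\epsilon_N^2$. Exact sampling has $\zeta=0$.

**Condition B.** The variance function $V$ is fixed, positive and continuously differentiable on $\mathbb M$, and $\Theta=[\phi_-,\phi_+]$. In addition:

- **B1.** For some $p>2$, the moments $\mathbb E|Y_i|^p$ are uniformly bounded.
- **B2.** $G$ is nondecreasing and twice continuously differentiable, with $G'$ bounded. Moreover, $G'>0$ on a fixed compact interval containing every $r_0(X_i)$.
- **B3.** The prior has the form in Section 3. The values $h(X_i)$ and $\sigma_N$ are uniformly bounded, and $H_N$ is bounded away from zero.

## Appendix B: Theoretical Results

The constant $C$ may change from line to line. We repeatedly use the Gibbs variational identity. If $\Pi_F\propto e^F\,\Pi$, then

$$
\int F\,d\nu-\operatorname{KL}(\nu\|\Pi)=\log\int e^F\,d\Pi-\operatorname{KL}(\nu\|\Pi_F)\le\log\int e^F\,d\Pi . \tag{4}
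$$

We write $\Pi^*$ for $\Pi$ conditioned on the ball in (1), so that $\operatorname{KL}(\Pi^*\|\Pi)\le N\epsilon_N^2$.

### B.1 Nonexistence of a Working Likelihood

We first construct the truth and its rival for a single observation.

**Lemma 1.** *Fix $p\ge2$, let $K$ be a sufficiently large integer, and let $\mathcal G=\{0,1/K,\dots,1\}$. There is a finitely supported random vector $(Y,U,W)$, with $U,W\in\mathcal G$ and $|U-W|=1/K$, such that:*

*(i) given $(U,W)$, the variable $Y$ has mean $U$, variance $1$, and $p$th absolute moment at most $4^p$;*

*(ii) the total variation distance between the laws of $(Y,U)$ and $(Y,W)$ is at most $\theta=200K^{-(2p-1)/(p-1)}$.*

*Proof.* Put $u_j=j/K$, $y=(K/100)^{1/(p-1)}$ and $m=1/(Ky)$. Take $K$ large enough that $y\ge2$. Then $my^p=1/100$, so $my^2\le1/100$ and $m\le1/400$.

For $0\le j<K$, define

$$
P_j=m(\delta_{-y}+\delta_0+\delta_y)+(1-3m)Q_j ,
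$$

where $Q_j$ is the equally weighted two-point law with mean $u_j/(1-3m)$ and variance

$$
\frac{1-2my^2}{1-3m}-\frac{3m\,u_j^2}{(1-3m)^2}\in[0.9,\,1.1].
$$

Then $Q_j$ is supported in $[-3,3]$, and $P_j$ has mean $u_j$ and second moment $1+u_j^2$. Next define the signed measure

$$
\Gamma_j=\frac{1}{2Ky}(\delta_y-\delta_{-y})+\frac{u_j+u_{j+1}}{2Ky^2}(\delta_y+\delta_{-y}-2\delta_0).
$$

It has total mass $0$, first moment $1/K$, and second moment $u_{j+1}^2-u_j^2$. Each of its three atoms has absolute value at most $m$. Hence $P_j+\Gamma_j$ is a probability law with mean $u_{j+1}$ and variance $1$. Both $P_j$ and $P_j+\Gamma_j$ have $p$th absolute moment at most $4my^p+3^p\le4^p$.

Draw $j$ uniformly from $\{0,\dots,K-1\}$. With probability $1/2$, set $(U,W)=(u_j,u_{j+1})$ and draw $Y\sim P_j$. Otherwise, set $(U,W)=(u_{j+1},u_j)$ and draw $Y\sim P_j+\Gamma_j$. This gives (i).

For (ii), set $\Gamma_{-1}=\Gamma_K=0$. The $P_j$ terms cancel, leaving

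$$
\Pr(Y\in\cdot\,,U=u_j)-\Pr(Y\in\cdot\,,W=u_j)=\frac{\Gamma_{j-1}-\Gamma_j}{2K},\qquad0\le j\le K .
$$

Let $\|\cdot\|$ denote total absolute mass. We have $\|\Gamma_0\|+\|\Gamma_{K-1}\|\le6m$. For $0<j<K$ we have $\|\Gamma_j-\Gamma_{j-1}\|=4/(Ky)^2$, and these terms sum to at most $2m$. The total variation distance is therefore at most $\tfrac12\cdot8m/(2K)=2/(K^2y)\le\theta$. ∎

**Proof of Theorem 1(a).**

*Choice of scales.* Choose $\gamma_1$ and $\gamma_2$ with

$$
0<\gamma_1<\min(2\kappa,1-2\kappa),\qquad\gamma_2>\gamma_1\frac{p-1}{2p-1},\qquad\frac{\gamma_1}2-\gamma_2>\gamma .
$$

This is possible because $\tfrac12-\tfrac{p-1}{2p-1}=\tfrac1{2(2p-1)}$. Let $n=\lfloor N^{1-2\kappa+\gamma_1}\rfloor\le N$ and $K=\lceil N^{\gamma_2}\rceil$. Both $n\theta$ and $\sqrt n$ are polynomially smaller than $N\epsilon_N^2=N^{1-2\kappa}$. For small $\iota>0$, the integer $R=\lceil N^{1-2\kappa-\iota}\rceil$ therefore satisfies

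$$
\frac{n\theta}R\to0,\qquad Ne^{-R^2/(4n)}\to0,\qquad\frac{R\log N}{N\epsilon_N^2}\to0,\qquad\frac Rn\to0 . \tag{5}
$$

*A random truth and rival.* Let $(Y_i,U_i,W_i)$, $i\le n$, be independent copies of the vector in Lemma 1. For $i>n$, let the $Y_i$ be independent random signs. We identify vectors in $\mathcal G^n$ with mean vectors by appending zeros. Let $d_H$ be the Hamming distance on $\mathcal G^n$, and let $\mathcal B(w)$ be the Hamming ball of radius $R$ about $w$.

Given $Y=(Y_1,\dots,Y_N)$, the vector $U$ has a product law, which we call $\nu_Y$. The vector $W$ also has a product law given $Y$. Apply a maximal coupling in each coordinate, conditionally on $Y$. By Lemma 1(ii), this produces a vector $\widetilde U$ with conditional law $\nu_Y$ and $\mathbb E\,d_H(W,\widetilde U)\le n\theta$.

*A neighbor of the rival ranks at least as high as the truth.* Let $z(Y)$ be the largest number $z$ for which the set

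$$
A_Y=\{u\in\mathcal G^n:\mathcal L_N(u;Y)\ge z\}
$$

has $\nu_Y$-probability at least $1/N$. From now on $A_Y$ denotes this set at $z=z(Y)$. Since $\mathcal G^n$ is finite, maximality gives

$$
\Pr\{\mathcal L_N(U;Y)>z(Y)\}\le1/N .
$$

We now use the blowing-up argument of Ahlswede et al. (1976). For a product law $\nu$ on $n$ coordinates, the function $d_H(\cdot,A)$ deviates from its mean by $x$ in a given direction with probability at most $e^{-2x^2/n}$ (McDiarmid, 1989). Combining the two tails gives $\nu(A)\,\nu\{d_H(\cdot,A)\ge x\}\le e^{-x^2/n}$. This and Markov's inequality yield

$$
\Pr\{d_H(\widetilde U,A_Y)\ge R/2\}\le Ne^{-R^2/(4n)},\qquad
\Pr\{d_H(W,\widetilde U)\ge R/2\}\le\frac{2n\theta}R .
$$

By (5) and the triangle inequality, the event

$$
E=\{\text{some }u^*\in\mathcal B(W)\text{ has }\mathcal L_N(u^*;Y)\ge\mathcal L_N(U;Y)\}
$$

has probability tending to one.

*Fixing the truth and the prior.* The event $E$ depends only on $(Y,U,W)$. By averaging, there are values $(u,w)$ with $\Pr(E\mid U=u,W=w)\to1$. Take the true law to be that of $Y$ given $(U,W)=(u,w)$. By Lemma 1(i), it lies in $\mathcal M_p$ and has $\mu_0=u$.

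Every point of $\mathcal B(w)$ differs from $u$ by $1/K$ in at least $n-R\ge n/2$ coordinates. Its distance from $u$ is therefore at least

$$
\frac1K\sqrt{\frac n{2N}}\asymp\epsilon_NN^{\gamma_1/2-\gamma_2},
$$

which exceeds $N^\gamma\epsilon_N$ for large $N$. Let $\Pi$ put mass $e^{-N\epsilon_N^2}$ on $u$ and spread the rest uniformly over $\mathcal B(w)$. Then $u$ is the only support point within $N^\gamma\epsilon_N$ of the truth. On $E$, simultaneously for all $t>0$,

$$
\Pi_t(\{u\}\mid Y)\le\frac{\Pi(\{u\})}{\Pi(\{u^*\})}\le2e^{-N\epsilon_N^2}\{n(K+1)\}^R .
$$

The right side tends to zero by (5). ∎

**Proof of Theorem 1(b).** This is a standard truncation argument. Let $M=\epsilon_N^{-2/(2p-1)}$, and let $\bar Y_i$ be the projection of $Y_i$ onto $[-M,M]$. For a small constant $c>0$, take

$$
\mathcal L_N(\mu;Y)=\exp\Big\{-\frac cM\sum_i(\bar Y_i-\mu_i)^2\Big\}.
$$

Write $\Delta_i=\mu_i-\mu_{0i}$ and $m_i=\mathbb E\bar Y_i-\mu_{0i}$, so that $|m_i|\le CM^{1-p}$. Let $x_i=(c/M)\Delta_i(2\bar Y_i-\mu_i-\mu_{0i})$ and $F(\mu)=\sum_ix_i$. Then $\Pi_1(\cdot\mid Y)=\Pi_F$, and

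$$
|x_i|\le4c,\qquad\mathbb Ex_i=\frac cM(2m_i\Delta_i-\Delta_i^2),\qquad\mathbb Ex_i^2\le\frac{Cc^2\Delta_i^2}{M^2}.
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, a small enough $c$ gives $\log\mathbb Ee^{2x_i}\le(c/M)(4m_i^2-\Delta_i^2/2)$. By (4) and Jensen's inequality,

$$
\mathbb E\Big[\int\Big\{2F+\frac{cN}{2M}\|\mu-\mu_0\|_N^2\Big\}d\Pi_F-\operatorname{KL}(\Pi_F\|\Pi)\Big]\le CNM^{1-2p}.
$$

Identity (4) also gives

$$
2\int F\,d\Pi_F-\operatorname{KL}(\Pi_F\|\Pi)\ge2\log\int e^F\,d\Pi\ge2\int F\,d\Pi^*-2N\epsilon_N^2 .
$$

The last expression has expectation at least $-CN(\epsilon_N^2+M^{1-2p})$. The risk is therefore at most $C(M\epsilon_N^2+M^{2-2p})$, which is the stated bound. ∎

### B.2 Contraction of the Anchored Sampler

The anchor depends on the data, so its influence must be controlled. We do this by tracking the error and the divergence from the prior together. Let $\rho(r)=\|\mu-\mu_0\|_N^2$ and $\tau=\alpha\lambda_-/2$. For $k\ge1$, define

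$$
I_k=\mathbb E_c\operatorname{KL}(q_k\|\Pi),\qquad R_k=\mathbb E_c\,\rho(r^{(k)}),\qquad A_k=I_k+\tau NR_k .
$$

Let $\nu_k$ be the joint law of $(r^{(k)},r^{(k+1)})$ given the data. The chain rule and convexity of the Kullback–Leibler divergence give

$$
\operatorname{KL}(\nu_k\|\Pi\otimes\Pi)\le I_k+I_{k+1}. \tag{6}
$$

**Lemma 2.** *Under the assumptions of Theorem 2, $\mathbb EA_k\le CN\epsilon_N^2$ for all $k\ge1+\log_2N$, where $C$ does not depend on $\alpha$.*

*Proof.*

*An exponential moment from two moments.* For all real $x$,

$$
e^{\tanh x}\le1+x+x^2 .
$$

For $x\ge0$, use $e^z\le1+z+z^2$ with $z=\tanh x\le\min(1,x)$. For $x\le-1$, the right side is at least one. For $-1<x<0$, use $e^{-z}\le1-z+z^2/2$ with $z=\tanh|x|$, together with $|x|-|x|^3/3\le z\le|x|$.

Since $\psi$ is odd, it follows that

$$
e^{3\psi(x)-3\psi(z)}\le\tfrac12\{e^{6\psi(x)}+e^{6\psi(-z)}\}\le1+3(x-z)+18(x^2+z^2). \tag{7}
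$$

Fix $\vartheta$ and three functions $r,r',u$. Let $\Delta_i,\Delta_i',\Delta_i^u$ be the errors of their means at $X_i$. Condition M gives

$$
\mathbb Ew_i(r,u)\le-\frac{\lambda_-}2\Delta_i^2+\frac{\lambda_+}2(\Delta_i^u)^2,
\qquad
\mathbb Ew_i(r,r')^2\le2B\{\Delta_i^2+(\Delta_i')^2\},
$$

and the second bound also holds with $u$ in place of $r$.

Apply (7) with $x=\alpha w_i(r,r')$ and $z=\alpha w_i(u,r')$. The anchor cancels from the linear term, because $x-z=\alpha w_i(r,u)$. By (3), $36\alpha^2B\le\alpha\lambda_-/4$. Independence then yields

$$
\mathbb E\,e^{3T_\vartheta(r,r')-3T_\vartheta(u,r')}\le\exp\{-2\tau N\rho(r)+\tau N\rho(r')+2\lambda_+N\rho(u)\}.
$$

Define

$$
F_\vartheta(r',r)=3T_\vartheta(r,r')-3\int T_\vartheta(u,r')\,\Pi^*(du)+2\tau N\rho(r)-\tau N\rho(r')-2\lambda_+N\epsilon_N^2 .
$$

Jensen's inequality in $u$ shows that $\mathbb Ee^{F_\vartheta(r',r)}\le1$.

*Uniformity in $\vartheta$.* Let $e_i=1+|Y_i-\mu_{0i}|$. Since $\psi$ is 1-Lipschitz, $F_\vartheta$ is Lipschitz in $\vartheta$ with constant $C\sum_ie_i$. A $1/N$-net of $\Theta$ has at most $CN^q$ points, and rounding to the net changes $F_\vartheta$ by at most $CN^{-1}\sum_ie_i$. Bounding the maximum over the net by a sum, we find that

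$$
\Xi=\log\Big\{1+\iint\sup_\vartheta e^{F_\vartheta}\,d\Pi\,d\Pi\Big\}
\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le C\log N .
$$

*The recursion.* Fix the data. By (4) and (6), for any rule in Step i,

$$
\mathbb E_cF_\vartheta(r^{(k)},r^{(k+1)})\le I_k+I_{k+1}+\Xi . \tag{8}
$$

For a lower bound, write $T=T_\vartheta(\cdot,r^{(k)})$. By (4) and Condition S,

$$
\int T\,dq_{k+1}-\operatorname{KL}(q_{k+1}\|\Pi)\ge\log\int e^T\,d\Pi-\zeta\ge\int T\,d\Pi^*-N\epsilon_N^2-\zeta .
$$

The left side of (8) is therefore at least

$$
3I_{k+1}+2\tau NR_{k+1}-\tau NR_k-3\zeta-(3+2\lambda_+)N\epsilon_N^2 .
$$

Since $|T|\le N/6$, every $I_k$ is at most $\zeta+N/3$ and so is finite. Rearranging gives

$$
2A_{k+1}\le A_k+\Xi+3\zeta+(3+2\lambda_+)N\epsilon_N^2 .
$$

Also $A_1\le\zeta+CN$. By induction,

$$
A_k\le2^{1-k}(\zeta+CN)+\Xi+3\zeta+(3+2\lambda_+)N\epsilon_N^2 .
$$

For $k\ge1+\log_2N$ we have $2^{1-k}\le1/N$. Taking expectations and using $\log N\le N\epsilon_N^2$ completes the proof. ∎

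**Proof of Theorem 2.** The risk bound follows from Lemma 2, since $R_k\le A_k/(\tau N)$. For the exact chain, the transition density with respect to $\Pi$ is at least $e^{-N/3}$. Doeblin's condition therefore gives a unique stationary distribution. The initialization was arbitrary, so we may start the chain from that distribution. ∎

**Proof of Corollary 1.** Divide the $d$ active coordinates into $K^d$ equal cubes. Cut recursively along the grid lines, omitting cuts that separate no design points. This gives a tree with at most $K^d$ leaves and depth at most $N$. Each node contributes a prior factor of at least $N^{-C}$.

Require each leaf value to be within $1/N$ of the value of $r_0$ at a point of its cube. Require every other tree to be a single leaf with value within $1/N$ of zero. This event has prior probability at least $\exp(-CK^d\log N)$, and on it $\|\mu-\mu_0\|_N\le C(K^{-s}+N^{-1})$. Taking $K\asymp(N/\log N)^{1/(2s+d)}$ verifies (1), and Theorem 2 applies. ∎

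### B.3 Bernstein–von Mises Theorem

In this subsection constants may depend on $\alpha$. We write $r_i=r(X_i)$, $r_{0i}=r_0(X_i)$ and $h_i=h(X_i)$. By Condition B, the function $b$ is bounded and

$$
|b(r_i)-b(r_{0i})|+|G'(r_i)-G'(r_{0i})|\le C|\mu_i-\mu_{0i}| . \tag{9}
$$

For $r_i$ near $r_{0i}$, this holds because $G'$ is bounded below there. For other $r_i$, monotonicity keeps the right side away from zero.

**Lemma 3.** *The combination of Steps ii and iii satisfies Condition S.*

*Proof.* Step iii does not change the law of $f$, so it suffices to bound $\operatorname{KL}(p_2\|p_1)$ uniformly. Let $\mathrm{Ent}$ denote differential entropy. The mean of $\log p_1$ under the density proportional to $p_1^t$ is nondecreasing in $t$. Hence

$$
\operatorname{KL}(p_2\|p_1)\le\mathrm{Ent}(p_1)-\mathrm{Ent}(p_2).
$$

The divergence of $p_1$ from the prior on $\beta$ is at most $N/3$. Applying (4) to $\beta^2/(4\sigma_N^2)$ gives $\int\beta^2p_1\le C\sigma_N^2N$. Thus $\mathrm{Ent}(p_1)\le\log(C\sigma_N\sqrt N)$.

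The function $T_\vartheta$ is Lipschitz in $\beta$ with constant $L=C\sum_ie_i$. For every $\beta$ and every $0\le t\le t_0=\alpha/(L+\sigma_N^{-1})$,

$$
\tfrac12\{\log p_2(\beta+t)+\log p_2(\beta-t)\}\ge\log p_2(\beta)-\frac1\alpha\Big(Lt+\frac{t^2}{2\sigma_N^2}\Big)\ge\log p_2(\beta)-2 .
$$

Use the arithmetic-geometric mean inequality and integrate over $t$. This gives $p_2(\beta)\le e^2/(2t_0)$, so $-\mathrm{Ent}(p_2)\le\log\{e^2/(2t_0)\}$.

We may therefore take $\zeta=\log\{C\sqrt N(1+\sigma_NL)\}$, whose expectation is at most $C\log N$. ∎

Lemma 2 now applies to the last two states, which we call $r'=r^{(k-1)}$ and $r=r^{(k)}$. Define

$$
\xi_i=h_i(Y_i-\mu_i)\big[\psi'\{\alpha w_i(r,r')\}\,b(r_i)-b(r_{0i})\big].
$$

**Lemma 4.** *$\mathbb E\,\mathbb E_c|\sum_i\xi_i|\le CN\epsilon_N^{2-2/p}$.*

*Proof.* Let $M=\epsilon_N^{-2/p}$ and $\bar\xi_i=\xi_i1(e_i\le M)$. Since $|\xi_i|\le Ce_i$, the terms with $e_i>M$ contribute at most $CNM^{1-p}$ in expectation.

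Now hold $(r',r,\phi)$ fixed and put $d_i=|\mu_i-\mu_{0i}|+|\mu_i'-\mu_{0i}|$. Decompose

$$
\xi_i=h_i(Y_i-\mu_i)\{b(r_i)-b(r_{0i})\}+h_i(Y_i-\mu_i)\,b(r_i)\{\psi'(\alpha w_i)-1\}.
$$

By (9), the first term is bounded by $Ce_id_i$ and has mean $O(d_i^2)$. The second term is bounded by $Ce_i\min(1,e_i^2d_i^2)$, because $1-\psi'(x)=\tanh^2(6x)$ and $|w_i|\le Ce_id_i$. In particular $|\xi_i|\le Ce_i^2d_i$. It follows that

$$
|\bar\xi_i|\le CM,\qquad|\mathbb E\bar\xi_i|\le C(Md_i^2+M^{1-p}),\qquad\mathbb E\bar\xi_i^2\le CM^2d_i^2 .
$$

For a small constant $c>0$ and either sign, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$
\log\mathbb E\exp\Big(\pm\frac cM\sum_i\bar\xi_i\Big)\le CN\{\rho(r)+\rho(r')+M^{-p}\}.
$$

Since $x\psi''(x)$ is bounded, $(c/M)\sum_i\bar\xi_i$ is Lipschitz in $\phi$ with constant $CN$. Take a $1/N$-net for $\phi$, sum over the net and the two signs, and apply (4) and (6) as in Lemma 2. This gives

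$$
\frac cM\,\mathbb E\,\mathbb E_c\Big|\sum_i\bar\xi_i\Big|
\le\mathbb E\{I_{k-1}+I_k+CN(R_{k-1}+R_k)\}+CNM^{-p}+C\log N .
$$

By Lemma 2, the right side is at most $CN\epsilon_N^2$. The result follows because $M\epsilon_N^2=M^{1-p}=\epsilon_N^{2-2/p}$. ∎

**Proof of Theorem 3.**

*The Wasserstein bound.* Let $S=\sqrt N\{\chi(\mu)-\widehat\chi\}$ and $H(r)=N^{-1}\sum_ia_ih_iG'(r_i)$. Then $H(r_0)=H_N$, and (9) gives $|H(r)-H_N|\le C\|\mu-\mu_0\|_N$. Given $(r',\phi,f)$, the coefficient $\beta$ has density $p_2$, and

$$
\partial_\beta S=\sqrt NH(r),\qquad
\partial_\beta\log p_2=\frac1\phi\Big(-\sqrt NS+\sum_i\xi_i\Big)-\frac\beta{\alpha\sigma_N^2}.
$$

Let $F$ be bounded with a bounded, continuous derivative. The density $p_2$ has Gaussian tails, so $\int\partial_\beta\{F(S)p_2\}\,d\beta=0$. Multiplying by $\phi/\sqrt N$ and averaging over $(r',\phi,f)$ gives

$$
\mathbb E_c\{\phi H(r)F'(S)-SF(S)\}
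=\mathbb E_c\Big[F(S)\Big\{\frac{\phi\beta}{\alpha\sigma_N^2\sqrt N}-\frac1{\sqrt N}\sum_i\xi_i\Big\}\Big].
$$

Put $v=\phi_N^*H_N$, which is bounded away from zero and infinity, and let $Z\sim\operatorname{Normal}(0,v)$. For each 1-Lipschitz function $g$, the Stein equation

$$
vF'(x)-xF(x)=g(x)-\mathbb Eg(Z)
$$

has a continuously differentiable solution with $\|F\|_\infty+\|F'\|_\infty\le C$ (Chen et al., 2011, Lemma 2.4, after rescaling). Therefore

$$
W_1\{\Lambda_N,\operatorname{Normal}(0,v)\}
\le C\,\mathbb E_c\Big\{|\phi-\phi_N^*|+\|\mu-\mu_0\|_N+\frac{|\beta|}{\sigma_N^2\sqrt N}+\frac{|\sum_i\xi_i|}{\sqrt N}\Big\}.
$$

We take expectations of the last three terms in turn.

- By Lemma 2, the second term contributes at most $C\epsilon_N\le C\sqrt N\epsilon_N^{2-2/p}$.
- By (4), $\mathbb E_c\beta^2/\sigma_N^2\le4I_k+2\log2$. The third term therefore contributes at most $C\epsilon_N/\sigma_N$.
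- By Lemma 4, the fourth term contributes at most $C\sqrt N\epsilon_N^{2-2/p}$.

This proves the bound.

*The dispersion updates.* Suppose that $z_i(r)$ depends on the data only through $Y_i$, and that

$$
0\le z_i(r)\le Ce_i^2,\qquad|z_i(r)-z_i(r_0)|\le Ce_i^2|\mu_i-\mu_{0i}| .
$$

For any fixed $M$,

$$
\frac1N\sum_i|z_i(r')-z_i(r_0)|\le CM^2\|\mu'-\mu_0\|_N+\frac CN\sum_ie_i^21(e_i>M).
$$

The right side has expectation at most $C(M^2\epsilon_N+M^{2-p})$. The variables $z_i(r_0)$ are independent with bounded moments of order $p/2>1$, so they obey the weak law of large numbers. Letting $N\to\infty$ and then $M\to\infty$, we obtain

$$
\frac1N\sum_i\{z_i(r')-\mathbb Ez_i(r_0)\}\to0 \tag{10}
$$

in probability, jointly over the data and the chain.

In case (a), take $\phi_N^*=\phi_0$. By (10), $N^{-1}\sum_iZ_i^2\to\phi_0$. The gamma law in the PLP update then concentrates at $1/\phi_0$, and the truncation is asymptotically inactive. The BBQ average has conditional mean $N^{-1}\sum_iZ_i^2$ and conditional variance at most

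$$
\frac1{N^2}\sum_iZ_i^4\le C\,\frac{\max_ie_i^2}N\cdot\frac1N\sum_ie_i^2 ,
$$

which tends to zero in probability by B1.

In case (b), take $\phi_N^*=s_N^2/H_N$. By (9), statement (10) applies to both the numerator and the denominator of the sandwich update.

In both cases $\phi-\phi_N^*\to0$ in probability, and hence in mean because it is bounded. In both cases also $\phi_N^*H_N=s_N^2$.

*Coverage.* We have shown that $W_1\{\Lambda_N,\operatorname{Normal}(0,s_N^2)\}\to0$ in probability. The endpoints of an equal-tailed credible interval are therefore $\widehat\chi\pm z\,s_N/\sqrt N+o_P(N^{-1/2})$, where $z$ is the corresponding normal quantile. By Lyapunov's theorem and B1, $\sqrt N\{\widehat\chi-\chi(\mu_0)\}/s_N$ converges in distribution to a standard normal. The coverage statement follows. ∎
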